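# PROPOSE, PROBE, AND CERTIFY: OPTIMAL PRE-UPDATE GUARANTEES FROM A SINGLE TABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tabular foundation model (TFM) uses one table both as prediction context and as evidence for fine-tuning. DrTab showed that this table certifies a one-step reduction of an $L$-smooth full-context loss once the observed gradient is longer than its estimation error. We remove that requirement by bounding only the slope along the proposed update. In DrTab's gradient model, the resulting certificate has finite-sample validity, needs no knowledge of the noise covariance, and has no context-size bias.

We then determine how much any method can certify from $N$ rows at confidence $1-\delta$. Let $r^2$ be the full-context gradient energy, let $\Sigma$ bound the per-row gradient covariance, and put $T=\operatorname{tr}\Sigma/N$ and $\rho=2\|\Sigma\|_F\sqrt{\log(1/\delta)}/N$. In a regime of growing effective dimension and vanishing $\delta$, the optimal worst-case certified gain is asymptotically
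$$\frac{(r^2-\rho)_+^2}{2L(r^2+T)}$$
when the context does not cancel query noise, and $(r^2-T)_+/(2L)$ without that restriction. One certificate attains both values, and the matching limits apply to arbitrary fine-tuning algorithms. In the first case, for isotropic noise in dimension $d$, the required energy falls by a factor of order $\sqrt{d\log(1/\delta)}$. A sharper error bound cannot make DrTab's certificate optimal: even given the realized error, it loses a factor of four on some tasks and the entire gain on others.

## 1 INTRODUCTION

TFMs predict the labels of new rows by conditioning on a labeled table (Hollmann et al., 2025). Fine-tuning on that table can help, but the benefit depends on the task (Rubachev et al., 2025).

DrTab (Anonymous, 2026) gives a guarantee that is available before fine-tuning begins. If a cross-fitted gradient of norm $\widehat G$ lies within $\epsilon$ of the full-context gradient, one step reduces the objective by at least $(\widehat G-\epsilon)_+^2/(2L)$. This protects against an error that points directly against the update. When gradient noise is spread over many adapter coordinates, it can be very conservative. We therefore ask: *What is the largest improvement that a single table can certify, and can it be certified before any parameter changes?*

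The difficulty is that each row affects three things: the update direction, the evidence for that direction, and the objective itself. Holding rows out separates the first two, but it weakens the direction and changes the context.

We address this in three stages. **Propose** builds a direction from contributions of separate folds. **Probe** tests those contributions on the other folds, using full-size contexts whose deviations from the deployed context cancel in pairs. **Certify** turns the observed variability into a confidence interval for the slope and chooses the step.

Theorem 1 proves finite-sample validity. Theorems 2 and 3 show that the certified gain is asymptotically optimal in the worst case, including its leading constant and the point at which it becomes positive. Proposition 1 shows that no choice of $\epsilon$ gives DrTab's theorem the same strength.

## 2 PRELIMINARIES

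**Full-context objective.** A task consists of a model and a row distribution. The table $\mathcal D=(Z_1,\dots,Z_N)$ has i.i.d. rows. For adapter coordinates $w\in\mathbb R^p$, let $\mathcal J_{\mathcal D}(w)$ be the expected loss on a fresh query with context $\mathcal D$. The pretrained state is $w=0$, and $h_{\mathcal D}=\nabla\mathcal J_{\mathcal D}(0)$. Vector norms are Euclidean.

**Gradient model.** We adopt the model in Appendix A.2 of DrTab, at context size $N$ only. A context $C$ is summarized by the average $\mu_C$ of a fixed row encoder $\psi$. The gradient of the loss on query $z$ at $w=0$ is $U(\mu_C,z)$. With $H(a)=\mathbb E\,U(a,Z)$, we have $h_{\mathcal D}=H(\mu_{\mathcal D})$. On the closed convex hull of the range of $\psi$, assume
$$\|\psi\|\le R,\qquad \|U\|\le B,\qquad U(\cdot,z)\text{ is }\Lambda\text{-Lipschitz},\qquad DH\text{ is }M\text{-Lipschitz}.\tag{1}$$
We apply this model to contexts with repeated rows, counted with multiplicity. Section 3.3 covers backbones that treat repetitions differently.

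**Query noise and context influence.** Put $\mu=\mathbb E\psi(Z)$ and $h_0=H(\mu)$, and define
$$\xi_i=U(\mu,Z_i)-h_0,\qquad \zeta_i=DH(\mu)(\psi(Z_i)-\mu),\qquad \Sigma_0=\operatorname{Cov}(\xi_1),\qquad \chi=\mathbb E\langle\xi_1,\zeta_1\rangle.$$
The vectors $\xi_i$ and $\zeta_i$ are the first-order effects of row $i$ as a query and as context. They tend to cancel when $\chi<0$. We have $\chi=0$, for example, when the row encoding is uncorrelated with the query noise.

**The radius certificate.** DrTab averages query gradients over $K$ folds, using the other $m=N(K-1)/K$ rows as context, to obtain $\widehat h_{\mathcal D}$. On the event $\|\widehat h_{\mathcal D}-h_{\mathcal D}\|\le\epsilon$, its Theorem 1 certifies the gain $(\|\widehat h_{\mathcal D}\|-\epsilon)_+^2/(2L)$. Its radius at confidence $1-\delta$ is
$$\epsilon_{N,K}(\delta)=2(B+2\Lambda R)\sqrt{\frac{1+\log(1/\delta)}N}+\frac{M\,\mathbb E\|\psi(Z)-\mu\|^2}{2N(K-1)}+b_{m,N},\tag{2}$$
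where $b_{m,N}$ is an assumed bound on the effect of changing the context size. Appendix B discusses other related work.

## 3 PROPOSE, PROBE, AND CERTIFY

Let $K\ge2$ with $2K\mid N$. Fix folds $\mathcal P_1,\dots,\mathcal P_K$ of size $n=N/K$, each divided into equal halves $\mathcal P_{k,1},\mathcal P_{k,2}$. All derivatives are taken at $w=0$, and no row is placed in its own context.

### 3.1 Propose: Directions from Separate Folds

Query each half of fold $k$ using the other half, repeated $2K$ times, as context. Let $v_k$ be the average of the resulting $n$ gradients, so that $v_k$ depends on fold $k$ alone. Define
$$u_k^-=\frac{\sum_{l<k}v_l}{K-1},\qquad u_k^+=\frac{\sum_{l>k}v_l}{K-1},\qquad u_k=u_k^-+u_k^+,\qquad \bar u=\max_{k,\pm}\|u_k^\pm\|.$$
The proposed direction is $\widehat v=K^{-1}\sum_kv_k=K^{-1}\sum_ku_k$. It uses every row, while each $u_k$ is independent of fold $k$.

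### 3.2 Probe: Slopes at the Full Context Size

To probe $\mathcal P_{k,j}$, overwrite it in the table with a copy of the other half of its fold. Let $a_{k,j}$ be the summary of this context. The two perturbations cancel:
$$a_{k,1}+a_{k,2}=2\mu_{\mathcal D}.\tag{3}$$
For $i\in\mathcal P_{k,j}$ set $q_i=U(a_{k,j},Z_i)$. We estimate the slope $\langle h_{\mathcal D},\widehat v\rangle$ by
$$\widehat S=\frac1N\sum_k\sum_{i\in\mathcal P_k}\langle q_i,u_k\rangle.$$
Let $\widehat s_k^\pm$ be the sample standard deviation, with divisor $n-1$, of $(\langle q_i,u_k^\pm\rangle)_{i\in\mathcal P_k}$. Put
$$\widehat\nu=\Big(\frac1K\sum_k(\widehat s_k^-)^2\Big)^{1/2}+\Big(\frac1K\sum_k(\widehat s_k^+)^2\Big)^{1/2}.$$
Propose and Probe use $4K$ contexts in total. Probe needs two directional derivatives per row.

### 3.3 Certify: A Step with a Guaranteed Gain

For $0<\delta<1$, define
$$t=\Big(\sqrt K+\sqrt{\log(5/\delta)}\Big)^2,\qquad \kappa=\frac tN\Big[(13B+17\Lambda R)\sqrt K+\frac{4MR^2}K\Big],\qquad \widehat W=\widehat\nu\sqrt{\frac{2t}N}+\kappa\bar u.$$
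The update and its certificate are
$$w_1=-\frac{\operatorname{sign}(\widehat S)\,(|\widehat S|-\widehat W)_+}{L\|\widehat v\|^2}\,\widehat v,\qquad \widehat\Gamma=\frac{(|\widehat S|-\widehat W)_+^2}{2L\|\widehat v\|^2},\tag{4}$$
with both set to zero if $\widehat v=0$.

**Theorem 1** (Pre-adaptation correction from slope evidence)**.** *Under (1), there is an event $\mathcal E$ of probability at least $1-\delta$ on which*
$$|\widehat S-\langle h_{\mathcal D},\widehat v\rangle|\le\widehat W\le2\Big(\sqrt{\frac{2t\|\Sigma_0\|_{\rm op}}N}+\kappa\Big)\bar u.\tag{5}$$
*On $\mathcal E$, if the segment $[0,w_1]$ is feasible and $\mathcal J_{\mathcal D}$ is $L$-smooth along it, then*
$$\mathcal J_{\mathcal D}(0)-\mathcal J_{\mathcal D}(w_1)\ge\widehat\Gamma.$$

The leading term of (5) involves only the noise in a single direction. For fixed $K$ and $\delta$, the worst-case constants $B$ and $\Lambda R$ enter at order $1/N$, compared with $1/\sqrt N$ in (2). The size discrepancy $b_{m,N}$ is absent.

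The proof allows $v_k$ to be any function of fold $k$, such as a preconditioned gradient. If a backbone treats repeated rows differently, so that only $\|h_{\mathcal D}-H(\mu_{\mathcal D})\|\le b$ is known, adding $b\|\widehat v\|$ to $\widehat W$ preserves the guarantee.

## 4 OPTIMALITY

We consider three questions. **(RQ1)** How large is the certified gain? **(RQ2)** Can another method certify more? **(RQ3)** Would a sharper error radius suffice?

**Setting.** Limits are taken as $N\to\infty$, with $B,\Lambda,R,M,L$ fixed. Tasks and dimensions may vary with $N$. We assume $\Sigma_0\preceq\Sigma$, in units where $\operatorname{tr}\Sigma=1$, and write
$$\lambda=\|\Sigma\|_{\rm op},\qquad f=\|\Sigma\|_F,\qquad \ell=\log\frac1\delta,\qquad T=\frac{\operatorname{tr}\Sigma}N,\qquad \rho=\frac{2f\sqrt\ell}N.$$
We require
$$\frac{\lambda\sqrt\ell}f\to0,\qquad \frac{\ell^2}{Nf^2}\to0,\qquad \lambda\log N\to0.\tag{6}$$
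For $\Sigma=I_d/d$ this says $\ell+\log N\ll d\ll N/\ell^2$. In general it implies $\rho=o(T)$. Unless stated otherwise, $\ell\to\infty$, and our certificate uses $K\to\infty$ with $K=o(\ell)$.

A task sequence has *gradient energy* $r^2=r_N^2>0$ if $\|h_{\mathcal D}\|^2/r^2\to1$ in probability and $\mathbb E\|h_{\mathcal D}\|^2=O(r^2)$. Our certificate is not given $r$, $\chi$ or $\Sigma$.

### 4.1 RQ1: How Large Is the Certified Gain?

**Theorem 2** (Certified gain)**.** *Fix $\eta\in(0,1)$. For every task sequence with gradient energy $r^2$, the following hold with probability tending to one.*

*(a) If $\chi\ge0$, then*
$$\widehat\Gamma\ge\frac{[(1-\eta)r^2-\rho]_+^2}{2L(r^2+T)}.$$

*(b) For arbitrary $\chi$,*
$$\widehat\Gamma\ge\frac{[(1-\eta)r^2-T]_+}{2L}.$$

*If instead $\delta$ and $K$ are fixed, (6) holds, and $r^2/\rho\to\infty$, these conclusions hold with probability at least $1-\delta-o(1)$.*

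Part (a) certifies improvement throughout $\rho\ll r^2\ll T$, where the true gradient is negligible beside the noise level $\sqrt T$.

### 4.2 RQ2: Can Another Method Certify More?

A *valid rule* is a measurable, possibly randomized map from the model and table to a pair $(w,\Gamma)$, with $\Gamma\ge0$, such that
$$\Pr\{\mathcal J_{\mathcal D}(0)-\mathcal J_{\mathcal D}(w)<\Gamma\}\le\delta$$
on every task in our setting with a globally $L$-smooth objective. The rule may know $r$ and $\Sigma$, and may use any amount of fine-tuning and validation.

**Theorem 3** (Limits of certification)**.** *Let $B\ge7$, $R\ge3$, $\Lambda\ge1$ and $r\to0$. Fix $\eta\in(0,1)$ and a sequence of valid rules.*

*(a) There is a task sequence with gradient energy $r^2$ and $\chi=0$ on which, with probability tending to one,*
$$\Gamma\le\frac{[(1+\eta)r^2-\rho]_+^2}{2L(r^2+T)}.$$

*(b) There is a task sequence with gradient energy $r^2$ on which, with probability tending to one,*
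$$\Gamma\le(1+\eta)\frac{(r^2-T)_+}{2L}.$$

Since $\eta$ is arbitrary, Theorems 2 and 3 identify both optimal values. When $\chi\ge0$, the cost of a guarantee is to subtract $\rho$ from the energy in the numerator of the classical shrinkage gain $r^4/(2L(r^2+T))$. When the context can cancel query noise, gradient energy up to $T$ may admit no certified correction.

### 4.3 RQ3: Would a Sharper Error Radius Suffice?

Whatever $\epsilon$ is used, DrTab's Theorem 1 certifies at most
$$\Gamma_{\rm rad}=\frac{(\|\widehat h_{\mathcal D}\|-\|\widehat h_{\mathcal D}-h_{\mathcal D}\|)_+^2}{2L}$$
on the event where it applies.

**Proposition 1** (Separation from every radius)**.** *Let $B\ge7$, $R\ge3$, $\Lambda\ge1$.*

*(a) For $\rho\ll r^2\ll T$, there are tasks with gradient energy $r^2$ on which*
$$\Gamma_{\rm rad}=\Big(\frac14+o_P(1)\Big)\frac{r^4}{2LT},\qquad \widehat\Gamma\ge(1-o_P(1))\frac{r^4}{2LT}.$$
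*In the same family, the radius (2) certifies zero with probability tending to one whenever $r^2\le\ell T$.*

*(b) For $\lambda\ell/N\ll\gamma^2\le T/2$, there are tasks on which $\Gamma_{\rm rad}=0$ with probability tending to one, while $\widehat\Gamma=(1-o_P(1))\gamma^2/(2L)$.*

For $\Sigma=I_d/d$, DrTab's stated certificate is thus zero on the first family up to $r^2=\ell/N$. Ours becomes positive just above $r^2=2\sqrt{\ell/d}/N$.

## 5 CONCLUSION

A confidence interval for one slope gives a pre-update guarantee that no fine-tuning procedure can improve in the worst case, to first order, in the regime of Section 4.

The results are theoretical and inherit DrTab's mean-summary model and its need for known constants. Optimal constants for fixed $\delta$ or outside (6) remain open. On small or low-dimensional problems the radius certificate can be larger. Running both at level $\delta/2$ and keeping the update with the larger certificate remains valid.

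## A MATHEMATICAL SUPPORT FOR THE CERTIFICATE

### A.1 Concentration tools

We use the inequalities of Hoeffding, McDiarmid and Doob, and the following facts.

- **Bernstein** (Boucheron et al., 2013, Theorem 2.10). The mean of $n$ i.i.d. centered variables with variance $s^2$ and absolute value at most $b$ exceeds $s\sqrt{2y/n}+by/(3n)$ with probability at most $e^{-y}$.
- **Sample deviations** (Maurer & Pontil, 2009, Theorem 10). For $n\ge2$ i.i.d. variables in an interval of length $b$, the sample and population standard deviations differ by more than $b\sqrt{2y/(n-1)}$ with probability at most $2e^{-y}$.
- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). If $G\sim\mathcal N(0,Q)$, then $\Pr\{\|G\|>\sqrt{\operatorname{tr}Q}+y\}\le e^{-y^2/(2\|Q\|_{\rm op})}$.

Put $s_k^\pm=\langle u_k^\pm,\Sigma_0u_k^\pm\rangle^{1/2}$, $\nu_\pm=(K^{-1}\sum_k(s_k^\pm)^2)^{1/2}$ and $\nu=\nu_-+\nu_+$. Define
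$$E_1=\frac1N\sum_k\sum_{i\in\mathcal P_k}\langle\xi_i,u_k\rangle.$$

**Lemma 1** (Forward and backward evidence)**.** *For $x>0$ and $t_x=(\sqrt K+\sqrt x)^2$, with probability at least $1-4e^{-x}$,*
$$|E_1|\le\nu\sqrt{\frac{2t_x}N}+\frac{4Bt_x\bar u}{3N}.$$

*Proof.* Let $D_k=n^{-1}\sum_{i\in\mathcal P_k}\langle\xi_i,u_k^-\rangle$. Let $Y_k$ be the least $y\ge0$ such that
$$D_k\le s_k^-\sqrt{2y/n}+2B\|u_k^-\|y/(3n).$$
This variable is determined by the first $k$ folds. Given the first $k-1$ folds, Bernstein's inequality gives $\Pr(Y_k>y)\le e^{-y}$. The conditional expectation of $e^{\theta Y_k}$ is therefore at most $(1-\theta)^{-1}\le e^{\theta/(1-\theta)}$ for $0<\theta<1$. Iterating and taking $\theta=\sqrt x/(\sqrt K+\sqrt x)$ yields
$$\Pr\Big\{\sum_kY_k>t_x\Big\}\le\exp\Big(-\theta t_x+\frac{K\theta}{1-\theta}\Big)=e^{-x}.$$
Outside this event, Cauchy–Schwarz gives
$$\frac1K\sum_kD_k\le\nu_-\sqrt{2t_x/N}+2Bt_x\bar u/(3N).$$
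Repeat with $-\xi_i$, and then with $u_k^+$ and the folds in reverse order. A union bound over the four events proves the claim. □

**Lemma 2** (Norm of a sum)**.** *Let $Y=\sum_iY_i$ have covariance $Q$, where the $Y_i$ are independent and centered with $\|Y_i\|\le c$. Then*
$$\operatorname{Var}\|Y\|^2\le(2\|Q\|_{\rm op}+c^2)\operatorname{tr}Q,\qquad \mathbb E\big(\|Y\|-\sqrt{\operatorname{tr}Q}\big)^2\le2\|Q\|_{\rm op}+c^2.$$

*Proof.* The summands of $\|Y\|^2=\sum_i\|Y_i\|^2+2\sum_{i<j}\langle Y_i,Y_j\rangle$ are uncorrelated. With $Q_i=\operatorname{Cov}Y_i$, their variances total at most
$$c^2\operatorname{tr}Q+4\sum_{i<j}\operatorname{tr}(Q_iQ_j)\le c^2\operatorname{tr}Q+2\operatorname{tr}Q^2.$$
This gives the first claim. The second is trivial if $Q=0$, and otherwise follows from $|a-b|\le|a^2-b^2|/b$ for $a\ge0$, $b>0$. □

### A.2 Finite-table validity

*Proof of Theorem 1.* Put $e_i=q_i-U(\mu,Z_i)$. For $i\in\mathcal P_{k,j}$,
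$$q_i-h_{\mathcal D}=\xi_i+[e_i-H(a_{k,j})+h_0]+[H(a_{k,j})-h_{\mathcal D}].$$
Taking inner products with $u_k$ and averaging over rows gives the corresponding decomposition
$$\widehat S-\langle h_{\mathcal D},\widehat v\rangle=E_1+E_2+E_3.$$
Write $x=\log(5/\delta)$ and $\omega=t\sqrt K\,\bar u/N$. Note that $t\ge x+K+3.5$.

**Paired-context cancellation.** For fixed coefficients $c=(c_i)$, the norm of $\sum_ic_i(\psi(Z_i)-\mu)$ has mean at most $R\|c\|$ and bounded differences $2R|c_i|$. By McDiarmid's inequality, it is at most $R\|c\|(1+\sqrt{2t})\le2R\|c\|\sqrt t$, except with probability $e^{-t}$.

For $a_{k,j}-\mu$ we have $\|c\|^2=(N+n)/N^2\le3/(2N)$. For $a_{k,1}-\mu_{\mathcal D}$ we have $\|c\|^2=1/(NK)$. Hence, except with probability $3Ke^{-t}$,
$$\|a_{k,j}-\mu\|\le R\sqrt{6t/N},\qquad \|a_{k,1}-\mu_{\mathcal D}\|^2\le\frac{4R^2t}{NK}\qquad\text{for all }k,j.\tag{7}$$
Expand $H$ at $\mu_{\mathcal D}$. The linear terms cancel within each fold by (3). Since $\|u_k\|\le2\bar u$,
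$$|E_3|\le\frac M2\cdot\frac{4R^2t}{NK}\cdot2\bar u=\frac{4MR^2t}{NK}\,\bar u.$$

**Context-dependent query noise.** Condition on the rows outside $\mathcal P_{k,j}$, which fixes $a_{k,j}$ and $u_k$. The $n/2$ vectors $e_i$ in this half are then i.i.d., with mean $H(a_{k,j})-h_0$ and norm at most $\Lambda\|a_{k,j}-\mu\|$. By Hoeffding's inequality, the centered average of $\langle e_i,u_k\rangle$ has absolute value at most
$$2\Lambda\|a_{k,j}-\mu\|\,\|u_k\|\sqrt{t/n},$$
except with probability $2e^{-t}$. Together with (7), this gives $|E_2|\le4\sqrt6\,\Lambda R\omega\le10\Lambda R\omega$, at an additional failure probability of $4Ke^{-t}$.

**Observable variance.** Given the other folds, the variables $\langle U(\mu,Z_i),u_k^\pm\rangle$, $i\in\mathcal P_k$, are i.i.d. in an interval of length $2B\|u_k^\pm\|$. Except with total probability $4Ke^{-t}$, all their sample standard deviations are within $4B\bar u\sqrt{t/n}$ of $s_k^\pm$.

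The sample standard deviation is a seminorm bounded by $\sqrt2$ times the maximum norm. By (7), replacing $U(\mu,Z_i)$ with $q_i$ therefore changes it by at most $\Lambda R\bar u\sqrt{12t/N}\le\sqrt6\,\Lambda R\bar u\sqrt{t/n}$. The triangle inequality in $\mathbb R^K$ gives
$$|\widehat\nu-\nu|\sqrt{2t/N}\le2\sqrt2\,(4B+\sqrt6\,\Lambda R)\omega\le(12B+7\Lambda R)\omega.\tag{8}$$

**Combining the bounds.** Lemma 1 gives $|E_1|\le\nu\sqrt{2t/N}+B\omega$, except with probability $4e^{-x}$. Let $\mathcal E$ be the event that all these estimates hold. Its complement has probability at most
$$4e^{-x}+11Ke^{-t}\le e^{-x}(4+11Ke^{-K-3.5})\le\delta.$$
On $\mathcal E$, the estimates sum to $|E_1+E_2+E_3|\le\widehat W$. They also give
$$|E_2|+|E_3|\le\kappa\bar u,\qquad \widehat W\le\nu\sqrt{2t/N}+2\kappa\bar u.\tag{9}$$
Since $\nu\le2\|\Sigma_0\|_{\rm op}^{1/2}\bar u$, this proves (5).

The gain claim is trivial if $\widehat v=0$. Otherwise let $c=(|\widehat S|-\widehat W)_+/\|\widehat v\|^2$. Smoothness and (5) give
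$$\mathcal J_{\mathcal D}(0)-\mathcal J_{\mathcal D}(w_1)\ge\frac cL(|\widehat S|-\widehat W)-\frac{c^2\|\widehat v\|^2}{2L}=\widehat\Gamma.\qquad\square$$

### A.3 Size of the certified gain

*Proof of Theorem 2.* We have $f^2\le\lambda$, so $f\sqrt\ell\le\sqrt{\lambda\ell}\le\lambda\sqrt\ell/f\to0$. Also $t=O(\ell)$ and $\kappa+K/N=O(\ell^{3/2}/N)$. Thus (6) gives
$$\rho=o(T),\qquad \lambda t/N=o(\rho),\qquad \kappa+K/N=o(\rho/\sqrt T)=o(\sqrt\rho).\tag{10}$$
Both claimed bounds eventually vanish if $r^2\le\rho$. Passing to subsequences, we may assume $r^2>\rho$. Below, $\bar\xi,\bar\zeta$ are table averages and $\bar\xi_k,\bar\zeta_k$ are fold averages.

**Linearization.** Taylor's theorem gives $h_{\mathcal D}=h_0+\bar\zeta+\Delta_0$ with $\|\Delta_0\|\le M\|\mu_{\mathcal D}-\mu\|^2/2$. By Lemma 2, $\mathbb E\|\Delta_0\|^2=O(N^{-2})=o(r^2)$. Therefore
$$\|h_0\|^2+\mathbb E\|\zeta_1\|^2/N=\mathbb E\|h_0+\bar\zeta\|^2=O(r^2).\tag{11}$$
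A context used by Propose has summary $a$ with $\mathbb E\|a-\mu\|^2\le2R^2/n$. Its queries satisfy
$$U(a,Z_i)=H(a)+\xi_i+[U(a,Z_i)-U(\mu,Z_i)-H(a)+h_0].$$
Given $a$, the $n/2$ bracketed terms are independent and centered. Their average therefore has second moment at most $4\Lambda^2R^2/n^2$. Expanding $H(a)$ at $\mu$ and averaging the two halves gives
$$v_k=h_0+\bar\xi_k+\bar\zeta_k+\Delta_k,\qquad \mathbb E\|\Delta_k\|\le(2\Lambda R+MR^2)/n.$$
In particular,
$$\widehat v=h_{\mathcal D}+\bar\xi+O_P(K/N).\tag{12}$$
Let $g_k^-=(K-1)^{-1}\sum_{l<k}\bar\xi_l$, and define $g_k^+$ using $l>k$. Apply Doob's inequality to the partial sums of $\bar\xi_l$ and $\bar\zeta_l$, and Markov's inequality to $\sum_l\|\Delta_l\|$. With (10) and (11), this gives
$$\max_{k,\pm}\|g_k^\pm\|=O_P(\sqrt T),\qquad \max_{k,\pm}\|u_k^\pm-g_k^\pm\|=O_P(r).$$
Consequently $(\kappa+K/N)\bar u=o_P(r^2)$.

**Confidence width.** The vector $\Sigma^{1/2}g_k^-$ is a sum of independent centered vectors of norm at most $4B\sqrt\lambda/N$. Its covariance is at most $\frac{k-1}{n(K-1)^2}\Sigma^2$. By Lemma 2,
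$$\|\Sigma^{1/2}g_k^-\|\le f\sqrt{\frac{k-1}{n(K-1)^2}}+d_k,\qquad \mathbb Ed_k^2\le\frac{4\lambda^2}N+\frac{16B^2\lambda}{N^2}=o(f^2/N),$$
uniformly in $k$. The same holds for $g_k^+$, with $K-k$ in place of $k-1$.

Now $s_k^\pm\le\|\Sigma^{1/2}g_k^\pm\|+\sqrt\lambda\,\|u_k^\pm-g_k^\pm\|$. Taking root mean squares over $k$ yields
$$\nu_\pm\le f\sqrt{\frac K{2(K-1)N}}+o_P(f/\sqrt N)+O_P(\sqrt\lambda\,r).$$
By (10),
$$\nu\sqrt{2t/N}\le\frac{2f}N\sqrt{\frac{tK}{K-1}}+o_P(r^2).\tag{13}$$
Since $t/\ell\to1$, $K\to\infty$ and $\Pr(\mathcal E)\to1$, (9) gives $\widehat W\le\rho+o_P(r^2)$.

Next apply Lemma 1 with $x=K$. Its failure probability tends to zero and $t_x=4K=o(t)$, so (13) gives $E_1=o_P(r^2)$. By (9),
$$\widehat S-\widehat W\ge\langle h_{\mathcal D},\widehat v\rangle-\rho-o_P(r^2).\tag{14}$$

**Alignment.** Expand
$$\langle h_{\mathcal D},\bar\xi\rangle=\langle h_0,\bar\xi\rangle+\frac1{N^2}\sum_{i\ne j}\langle\zeta_i,\xi_j\rangle+\frac1{N^2}\sum_i\langle\zeta_i,\xi_i\rangle+\langle\Delta_0,\bar\xi\rangle.$$

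- The first term is centered, with variance at most $\lambda\|h_0\|^2/N$.
- The second is centered. Distinct unordered pairs are uncorrelated, so its variance is at most $2\lambda\,\mathbb E\|\zeta_1\|^2/N^2$.
- The third has mean $\chi/N$ and variance at most $4B^2\,\mathbb E\|\zeta_1\|^2/N^3$.
- The fourth is $O_P(\sqrt T/N)=o_P(r^2)$.

All three variances are $o(r^4)$ by (10) and (11). Hence $\langle h_{\mathcal D},\bar\xi\rangle=\chi/N+o_P(r^2)$. Lemma 2 also gives $\|\bar\xi\|^2\le(1+o_P(1))T$.

The remainder in (12) changes $\langle h_{\mathcal D},\widehat v\rangle$ and $\|\widehat v\|^2$ by $O_P((r+\sqrt T)K/N)=o_P(r^2)$. Thus, for some nonnegative $\varepsilon=o_P(1)$,
$$\widehat S-\widehat W\ge(1-\varepsilon)r^2+\chi/N-\rho,\qquad \|\widehat v\|^2\le(1+\varepsilon)(r^2+T)+2\chi/N.$$

**Step length.** On $\mathcal E$, for every $c\in[0,1]$, we have $2L\widehat\Gamma\ge2c(\widehat S-\widehat W)-c^2\|\widehat v\|^2$. This follows by completing the square, or from (5) if $\widehat v=0$. Hence
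$$2L\widehat\Gamma\ge2c[(1-\varepsilon)r^2-\rho]-c^2(1+\varepsilon)(r^2+T)+2c(1-c)\chi/N.\tag{15}$$

For (a), drop the last term and take $c=[(1-\eta)r^2-\rho]_+/(r^2+T)$. Because $c(r^2+T)\le r^2$, the terms containing $\varepsilon$ cost at most $3c\varepsilon r^2$. Once $3\varepsilon\le2\eta$, the right side is at least $2c[(1-\eta)r^2-\rho]-c^2(r^2+T)$, which gives (a).

For (b), we may assume $r^2>T$. Taking $c=1$ gives $2L\widehat\Gamma\ge r^2-T-2\rho-4\varepsilon r^2$, and $\rho=o(r^2)$.

Finally, suppose $\delta,K$ are fixed and $\rho=o(r^2)$. Estimates (10)–(13) are unchanged and give $\widehat W=o_P(r^2)$ on $\mathcal E$. Then (5) gives (14) on $\mathcal E$, and the rest of the proof applies. □

### A.4 Limits for arbitrary rules

**A family of mean-prediction tasks.** Rows lie in $\{z\in\mathbb R^p:\|z\|\le3\}$, and $\psi(z)=z$. For $\alpha\in[0,1]$ and an offset $\|b\|\le1$, take the query loss
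$$\frac1{2L}\|z-\alpha\mu_C+b+Lw\|^2\tag{16}$$
at every context size. Then $U(a,z)=z-\alpha a+b$, so (1) holds with $B=7$, $R=3$, $\Lambda=1$ and $M=0$.

For $\|\mu\|\le1$, let $Z=\mu+G\mathbf 1\{\|G\|\le2\}$ with $G\sim\mathcal N(0,\Sigma)$. By symmetry $\mathbb EZ=\mu$. Also $\Sigma_0\preceq\Sigma$ and $\chi=-\alpha\operatorname{tr}\Sigma_0$. With $\bar Z$ the table mean,
$$h_{\mathcal D}=\mu-\alpha\bar Z+b,\qquad \mathcal J_{\mathcal D}(0)-\mathcal J_{\mathcal D}(w)=-\langle h_{\mathcal D},w\rangle-\frac L2\|w\|^2.\tag{17}$$

*Proof of Theorem 3.* Set $b=0$. Since $\lambda(\ell+\log N)\to0$, for large $N$ we have
$$N\Pr(\|G\|>2)\le Ne^{-1/(2\lambda)}\le\delta.$$
The table can therefore be coupled with an untruncated Gaussian table so that they differ with probability at most $\delta$. Extend the rule by $(0,0)$ outside its domain and define the gain by (17). On Gaussian tables with $\|\mu\|\le1$, the rule then overstates its gain with probability at most $2\delta$. We work with Gaussian tables until the last step.

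**A posterior ceiling.** Let $s\ge0$ with $sT\to0$, and put $\beta=s/(1+s)$. Let $\mathbb P_0$ be the joint law with prior $\mu\sim\mathcal N(0,s\Sigma/N)$. Once $sT\le1/4$, we have $\mathbb P_0(\|\mu\|>1)\le\delta$. The rule then overstates its gain with $\mathbb P_0$-probability at most $3\delta$.

Given the table and the rule's random seed, $h_{\mathcal D}$ is Gaussian with mean
$$\widetilde h=(\beta-\alpha)\bar Z.$$
The gain (17) is therefore conditionally Gaussian, possibly degenerate, with mean at most $\|\widetilde h\|^2/(2L)$. It is at most that value with conditional probability at least $1/2$. Consequently the event $\mathcal A=\{2L\Gamma>\|\widetilde h\|^2\}$ satisfies
$$\mathbb P_0(\mathcal A)\le6\delta.\tag{18}$$

We will also use the following concentration fact. Let $Y$ be a centered Gaussian vector whose covariance $Q$ is a nonnegative combination of $\Sigma$ and $\Sigma^2$. Then $\|Q\|_{\rm op}\le\max(\lambda,\lambda^2/f^2)\operatorname{tr}Q$. Since $\operatorname{Var}\|Y\|^2\le2\|Q\|_{\rm op}\operatorname{tr}Q$,
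$$\|Y\|^2=(1+o_P(1))\operatorname{tr}Q.\tag{19}$$

**Part (a).** Take
$$\alpha=0,\qquad \theta=\frac1{1+\eta},\qquad \rho'=\min(r^2,\theta\rho),\qquad s=\frac{r^2-\rho'}T.$$
Let $\mathbb P_1$ use the prior
$$\mu\sim\mathcal N\big(0,\ s\Sigma/N+\rho'\Sigma^2/f^2\big).$$
Under $\mathbb P_1$, (19) gives $\|\mu\|^2=(1+o_P(1))r^2$ and $\|\bar Z\|^2=(1+o_P(1))(r^2+T)$. Keep $\widetilde h=\beta\bar Z$ as above. Since $\rho'=o(T)$,
$$\|\widetilde h\|^2=\Big(\frac{r^2-\rho'}{r^2-\rho'+T}\Big)^2\|\bar Z\|^2=(\theta^2+o_P(1))\frac{[(1+\eta)r^2-\rho]_+^2}{r^2+T}.\tag{20}$$

It remains to transfer (18) to $\mathbb P_1$. By sufficiency, the likelihood ratio of the table equals that of $\bar Z$. Along an eigenvector of $\Sigma$ with eigenvalue $\lambda_j>0$, the ratio of the two variances of $\bar Z$ is $1+y_j$, where
$$y_j=\frac{N\rho'\lambda_j}{(1+s)f^2},\qquad \sum_jy_j^2\le\frac{N^2\rho'^2}{f^2}\le4\theta^2\ell.$$
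Under $\mathbb P_1$, the log-likelihood ratio $\mathcal L$ has the law of $\frac12\sum_j[y_jX_j^2-\log(1+y_j)]$ for independent standard normals $X_j$. Its mean is at most $\frac14\sum_jy_j^2\le\theta^2\ell$, and its variance is at most $2\theta^2\ell$. By change of measure and Chebyshev's inequality,
$$\mathbb P_1(\mathcal A)\le e^{\theta\ell}\,\mathbb P_0(\mathcal A)+\mathbb P_1(\mathcal L>\theta\ell)\le6\delta^{1-\theta}+\frac2{(1-\theta)^2\ell}\to0.$$
With (20) and $\theta<1$, this proves the bound in (a) under $\mathbb P_1$.

**Part (b).** Put $\bar r=\max(r,\sqrt T)$ and choose
$$\beta=\frac{r^2}{\bar r^2}\Big(1-\frac T{\bar r}\Big),\qquad s=\frac\beta{1-\beta},\qquad \alpha=\beta-\sqrt{\frac{(r^2-T)_+}{\bar r}}.$$
Then $(1+s)T\le\bar r\to0$, with equality when $r^2\ge T$. If $r^2\le T$, then $\alpha=\beta$. Otherwise $\alpha\ge1-\sqrt T-\sqrt r$. In either case $\alpha\in[0,1]$ for large $N$.

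Under $\mathbb P_0$, the vectors $\widetilde h$ and $h_{\mathcal D}-\widetilde h=\mu-\beta\bar Z$ are independent centered Gaussians, with covariances $(r^2-T)_+\Sigma$ and $\beta T\Sigma$. Also $\beta T=(1+o(1))\min(r^2,T)$. By (19),
$$\|\widetilde h\|^2=(1+o_P(1))(r^2-T)_+,\qquad \|h_{\mathcal D}\|^2=(1+o_P(1))r^2.$$
Now (18) gives the bound in (b) under $\mathbb P_0$.

**Fixing the task.** In each part there is a deterministic $\varepsilon_N\to0$ such that three conditions hold with joint probability tending to one:

- the asserted bound on $\Gamma$;
- $\|h_{\mathcal D}\|^2$ is within a factor $1\pm\varepsilon_N$ of $r^2$;
- $\|\mu\|^2$ is within a factor $1\pm\varepsilon_N$ of its prior mean.

Choose a deterministic $\mu$ whose conditional probability of these conditions is at least their joint probability. The third condition forces $\|\mu\|\le1$ eventually. Returning to truncated rows costs probability at most $\delta\to0$.

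For the resulting task, $\mathbb E\|h_{\mathcal D}\|^2\le(1-\alpha)^2\|\mu\|^2+\alpha^2T$. The prior mean of the right side is $(1+o(1))r^2$, so the third condition makes it $O(r^2)$. The task sequence therefore has gradient energy $r^2$. □

### A.5 Separation from radius certificates

*Proof of Proposition 1.* Use the family (16). Since $\mathbb E\|G\|^4\le3$ and $\Pr(\|G\|>2)\to0$, Cauchy–Schwarz gives $\operatorname{tr}\Sigma_0\to1$. By Lemma 2, $\|\bar\xi\|=(1+o_P(1))\sqrt T$. For any number of equal folds,
$$\widehat h_{\mathcal D}=(1-\alpha)\bar Z+b=h_{\mathcal D}+\bar\xi.$$

For (a), take $\alpha=0$, $b=0$ and $\|\mu\|=r$. When $\rho\ll r^2\ll T$, we have $\langle\mu,\bar\xi\rangle=O_P(r\sqrt{\lambda/N})=o_P(r^2)$. Hence
$$\|\widehat h_{\mathcal D}\|-\|\bar\xi\|=\frac{r^2+2\langle\mu,\bar\xi\rangle}{\|\widehat h_{\mathcal D}\|+\|\bar\xi\|}=(1+o_P(1))\frac{r^2}{2\sqrt T}.$$
This evaluates $\Gamma_{\rm rad}$, and Theorem 2(a) bounds $\widehat\Gamma$. When $r^2\le\ell T$, we have $\|\widehat h_{\mathcal D}\|\le(1+o_P(1))\sqrt{\ell T}$. The radius (2) is at least $(2-o(1))\sqrt{\ell T}$, because every admissible $B$ satisfies $B^2\ge\operatorname{tr}\Sigma_0$.

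For (b), take $\alpha=1$ and $\|b\|=\gamma$. Then $\widehat h_{\mathcal D}=b$, which is shorter than $\bar\xi$ with probability tending to one. On that event $\Gamma_{\rm rad}=0$.

In our construction every $v_k$ equals $b$, and the $q_i$ average to $b$ by (3). Thus $\widehat S=\gamma^2$ and $\|\widehat v\|=\bar u=\gamma$. By (10) and $f^2\le\lambda$, we have $\kappa=o(\sqrt{\lambda\ell/N})$. Equation (5) then gives $\widehat W=o_P(\gamma^2)$, and (4) completes the proof. □

## B RELATED WORK

**Diagnosing TFM adaptation.** The full-context objective, the gradient model, and the use of complementary contexts to cancel a linear term come from DrTab (Anonymous, 2026). A later DrTab paper (DP Technology, 2026) identifies query–context interference, which our $\chi$ measures, and evaluates directions on rows excluded from their construction. It also bounds the deployment gain of an average of fold-specific predictors under bounded-loss, convexity and context-stability conditions. We share its separation of proposing and judging rows. Our certificate concerns a single update and comes with a matching limit. That limit also covers averages of adapted predictors, because predictions in (16) are affine in $w$.

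**Certified improvement.** Certificates based on a gradient-error radius appear earlier in safe policy gradients (Papini et al., 2022). Thomas et al. (2015) certify a candidate on held-out data. For Gaussian observations, Li (1989) and Beran & Dümbgen (1998) study confidence statements about realized loss. Trippe et al. (2021) give lower confidence bounds on the improvement of one estimator over another. Theorems 2 and 3 determine how large such an improvement bound can be, in a model where the target depends on the sample.

**Shrinkage and signal detection.** The uncertified gain $r^4/(r^2+T)$ is classical (James & Stein, 1961; Pinsker, 1980) and underlies the expected-gain calculation in DrTab's Appendix A.4. The detection scale $\|\Sigma\|_F/N$, its Gaussian calibration, and the use of Gaussian priors for testing lower bounds are also known (Baraud, 2002; Ingster & Suslina, 2003; Chen & Qin, 2010). Blanchard & Fermanian (2021) give finite-sample tests of the norm of an i.i.d. mean with unknown covariance. Our contribution is the whole certified-gain curve, the second value $(r^2-T)_+$, and a rule with finite-sample validity that attains both under context dependence.

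**Resampling.** Deleting one half of a stratum and doubling the other is the device of jackknife repeated replication (Kish & Frankel, 1974). Liu et al. (2024) use antithetic perturbations for cross-validation. Ordered evaluation follows progressive validation (Blum et al., 1999), and our variance estimate uses Maurer & Pontil (2009). Without context dependence, $\widehat S$ is a block U-statistic. The factor $\sqrt{K/(K-1)}$ in (13) equals, at $K=2$, the $\sqrt2$ cost of the cross U-statistics of Kim & Ramdas (2024). Lemma 1 lets $K$ grow, which removes that cost.
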